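# PICARD, NEWTON, AND THE MONTE CARLO COST OF NONLINEAR DIFFUSION IN ROUGH MEDIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of the constitutive law a randomized algorithm needs to compute the mean flux of a nonlinear diffusion equation on a periodic grid with $L^d$ sites, $d\ge2$. The law is strongly monotone and Lipschitz in the gradient and has no regularity in space. For fixed ellipticity bounds and small tolerances $\delta$ with $\log(1/\delta)\le(\log_2L)^{1/4}$, we prove that the number is $(\log L)^{\Theta(\log(1/\delta))}$. A Picard iteration with Monte Carlo residuals attains the upper bound. The lower bound applies to every adaptive algorithm, and it persists for smooth laws. For smooth laws of small contrast, at fixed tolerance and on sufficiently large grids, a Monte Carlo Newton iteration reduces the coefficient of $\log(1/\delta)$ in the exponent. The reduced coefficient is optimal up to a logarithm of the contrast.

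**Key words.** Newton's method, Picard iteration, Monte Carlo simulation, nonlinear homogenization, query complexity

**AMS subject classifications.** 65C05, 65H10, 65Y20, 35B27.

## 1. Introduction.

The subject of this paper is the nonlinear system

$$F(u)\equiv\nabla^*a(\cdot,e_1+\nabla u)=0 \tag{1.1}$$

on a periodic grid with $L^d$ sites, where $L=2^n$ and $d\ge2$. This is a diffusion equation driven by a unit mean gradient. The law $a(x,\xi)$ may change arbitrarily from one site $x$ to the next. We want the mean flux to root mean square error $\delta$. The grid is too large to be read, so residuals and Jacobians have to be sampled.

Willert, Chen, and Kelley [20] analyzed Newton's method with Monte Carlo (MC) residuals and Jacobians, motivated by a nonlinear diffusion formulation of neutron transport. For a fixed system they proved that, given enough trials, the random iteration tracks finitely many steps of an exact one. They settled for linear convergence, judging superlinear convergence too expensive. Their work leaves two questions open. How many trials does a nonlinear problem require as its resolution grows? And does the fast convergence of Newton's method reduce that number? We address both for (1.1). We do not treat the transport system of [20].

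Write $a(x,\xi)=\xi+b(x,\xi)$, where $|b(x,0)|\le1$ and $b(x,\cdot)$ has Lipschitz constant $q<1$. We call $q$ the contrast. Picard iteration preconditioned by the Laplacian contracts by the factor $q$, so it needs about

$$K=\frac{\log(1/\delta)}{\log(1/q)}$$

steps. Let $N_{\mathcal L}$ be the least number of evaluations of the law with which a randomized algorithm can solve all such problems. For $q,\delta\le1/2$ and $n\ge\max\{n_0,1/q,\log^4(1/\delta)\}$ we prove

$$n^{cK-1}\le N_{\mathcal L}\le n^{10K+29}, \tag{1.2}$$

where $c>0$ and $n_0$ depend only on $d$. So at fixed accuracy the cost is a power of $\log L$, and up to a constant factor *the optimal power is the number of Picard steps*. No Newton, Krylov, or multilevel method can lower its order.

Let $N_{\mathcal S}$ be the corresponding number when $D_\xi b$ is also 1-Lipschitz in $\xi$. The standard assumptions for quadratic convergence then hold on every grid. For $q\le1/2$, $\delta\le\min\{q,1/16\}$, and $n$ large in terms of $q$ and $\delta$, we prove

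$$n^{cqK-1}\le N_{\mathcal S}\le n^{Cq\log(1/\delta)+C\log(1/q)\log\log(1/\delta)}. \tag{1.3}$$

The upper bound comes from Newton's method. It reduces the coefficient of $\log(1/\delta)$ from order $1/\log(1/q)$ to order $q$. The lower bound shows that this is optimal within a factor $O(\log(1/q))$. It also shows that the exponent never falls to the $\log\log(1/\delta)$ which quadratic convergence suggests. That smaller exponent does suffice for affine laws (§ 4.2), so the obstruction is a nonlinear one.

Sampling methods in numerical homogenization typically assume scale separation [1] or a stationary random medium [9, 17]. The randomized complexity theory in [11] concerns linear equations with smooth coefficients. The sublinear solver of [3] is for linear systems, and its cost is polynomial in the condition number, which here is of order $L^2$. The preconditioned algorithm of [6] is linear and quantum.

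The closest algorithms to ours are sparse sampling for Bellman equations [12] and the multilevel Picard method [7], whose telescoping sum we use in § 4.1. Those methods sample kernels of bounded mass. Our kernel is a singular integral, with $L^2$ operator norm one and mass of order $\log L$. The lower bounds show that a power of $\log L$ per iteration is a cost of the problem itself.

In § 2 we fix the assumptions and analyze the exact iterations. In § 3 we build the MC approximations, and in § 4 we give the algorithms and prove the upper bounds. The lower bounds are in § 5.

## 2. Preliminaries on the Equation and the Exact Iterations.

Throughout, $c$, $C$, and $n_0$ are positive constants that depend only on $d$, unless other arguments are shown.

### 2.1. Assumptions and Cost.

Let $\mathbb T=(\mathbb Z/L\mathbb Z)^d$ with $L=2^n$ and $n\ge2$. For $y\in\mathbb T$, $|y|$ is the maximum-norm distance to $0$. Vectors carry the Euclidean norm and matrices the induced norm. We write $\langle f\rangle$ for the average over $\mathbb T$ and $\|f\|_p=\langle|f|^p\rangle^{1/p}$. The gradient is $\nabla_iu(x)=u(x+e_i)-u(x)$, and $\nabla^*$ is its adjoint.

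ASSUMPTION 2.1 (the class $\mathcal L(q)$). *We have $a(x,\xi)=\xi+b(x,\xi)$, where $0<q<1$ and*

$$|b(x,0)|\le1,\qquad |b(x,\xi)-b(x,\xi')|\le q|\xi-\xi'|.$$

ASSUMPTION 2.2 (the class $\mathcal S(q)$). *Assumption 2.1 holds, $b(x,\cdot)$ is differentiable, and $|Db(x,\xi)-Db(x,\xi')|\le|\xi-\xi'|$.*

Any uniformly strongly monotone and Lipschitz law satisfies the Lipschitz condition in Assumption 2.1 after multiplication by a constant.

Let $P$ be the orthogonal projection of vector fields onto gradients, and write $b(\xi)$ for the field $b(x,\xi(x))$. In terms of $\xi=e_1+\nabla u$, equation (1.1) reads

$$\xi=\Phi(\xi)\equiv e_1-Pb(\xi). \tag{2.1}$$

This is the formulation used in [16]. The map $\Phi$ is a $q$-contraction in $L^2$, so it has a unique fixed point $\xi^*$, and

$$\|\xi^*\|_2\le A\equiv2/(1-q).$$

The quantity to be computed is the mean flux

$$Q=\langle e_1\cdot a(\cdot,\xi^*)\rangle=1+\langle e_1\cdot b(\xi^*)\rangle .$$

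An *evaluation* returns $b(x,\xi)$ for one chosen pair $(x,\xi)$. In the class $\mathcal S(q)$ it also returns $Db(x,\xi)$. Consider adaptive randomized algorithms that have root mean square error at most $\delta$ on every member of $\mathcal L(q)$. We define $N_{\mathcal L}$ as the infimum of their worst-case expected numbers of evaluations, and we define $N_{\mathcal S}$ in the same way. Only evaluations are counted. The kernel of $P$ and our sampling distributions do not depend on the medium and are regarded as known.

Randomization is essential. The laws with $b(x,\cdot)\equiv0$ or $b(x,\cdot)\equiv e_1$ at each site show that a deterministic algorithm must inspect at least $(1-2\delta)L^d$ sites.

It is enough to have access to individual values of a random field $\tilde\xi$ with

$$E\|\tilde\xi-\xi^*\|_2^2\le\delta^2/4,\qquad 0<\delta\le1/2. \tag{2.2}$$

Indeed, (2.2) gives $E\|b(\tilde\xi)\|_2^2\le4A^2$. The average of $1+e_1\cdot b(x,\tilde\xi(x))$ over

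$$S=\lceil(4A/\delta)^2\rceil \tag{2.3}$$

independent uniform sites therefore has root mean square error at most $\delta$.

### 2.2. The Projection.

The operator $P$ is a convolution, $Pf(x)=\sum_yP(y)f(x-y)$. Put $\omega(y)=(1+|y|)^{-d}$. Summing over shells, and noting that one of $|z|$ and $|y-z|$ is at least $|y|/2$, we get

$$\sum_y\omega(y)\le Cn,\qquad(\omega*\omega)(y)\le Cn\,\omega(y). \tag{2.4}$$

The next lemma collects standard facts about singular integrals.

LEMMA 2.1. *We have $|P(y)|\le C\omega(y)$. There is $C_P\ge1$, depending only on $d$, with $\|P\|_{p\to p}\le C_Pp$ for $2\le p<\infty$. For $0\le\rho\le L/4$ there is a splitting $P=P'+P''$ into convolutions such that*

- *$P'(y)=0$ for $|y|\ge\rho$, and $\|P'\|_{p\to p}\le Cp$ for $2\le p<\infty$;*
- *$P''(y)=\sum_\theta c_\theta e^{i\theta\cdot y}$ with $\sum_\theta|c_\theta|\le C(1+\rho)^{-d}$, where $\theta$ runs over the frequencies of $\mathbb T$.*

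*Proof.* The symbol of $P$ vanishes at $0$. Elsewhere it equals $gg^*/|g|^2$, where $g_j(\theta)=e^{i\theta_j}-1$. Its derivatives of order $k$ are $O(|\theta|^{-k})$. A dyadic partition of the symbol and Poisson summation give

$$|\nabla^\alpha P(y)|\le C(\alpha)(1+|y|)^{-d-|\alpha|}. \tag{2.5}$$

Since $\|P\|_{2\to2}=1$, the Calderón–Zygmund theorem [19, Ch. II] gives a weak $(1,1)$ bound and hence the bound $C_Pp$. Its proof applies to the dyadic cubes of $\mathbb T$ with constants independent of $L$.

For $\rho<4$ take $P'=0$. Otherwise let $P'(y)=\varphi(y/\rho)P(y)$, where $\varphi$ is smooth, equals one for $|y|\le1/2$, and vanishes for $|y|\ge1$.

Suppose a function is supported in $|y|\le Cr$, with $1\le r\le L$, and its differences of order $k\le d+1$ are bounded by $\mu r^{-k}$. Summation by parts bounds its Fourier coefficients by $C\mu(r/L)^d(1+r|\theta|)^{-d-1}$. Their absolute sum is therefore at most $C\mu$.

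Applied to $\varphi(\cdot/\rho)$, this shows that $P'$ is a combination of modulated copies of $P$ with total weight at most $C$. That gives the bound on $P'$. Next cut $P''$ smoothly into annuli of radii $r=2^j\rho$. By (2.5) we may take $\mu=Cr^{-d}$ on each. Summing over $j$ gives the bound on $P''$. □

### 2.3. Newton's Method with Loss of Integrability.

Given a field $\xi$, put

$$B=Db(\xi),\qquad f=b(\xi)+B(e_1-\xi),\qquad G_j=P(BP)^{j-1}. \tag{2.6}$$

The Newton iterate for (2.1) is the solution $\zeta$ of $\zeta=e_1-P[b(\xi)+B(\zeta-\xi)]$. Truncating its Neumann series gives the inexact Newton map

$$\Psi_J(\xi)=e_1+\sum_{j=1}^J(-1)^jG_jf. \tag{2.7}$$

The Jacobian is not Lipschitz in $L^2$ uniformly in $L$, so mesh-independence theory [2] does not apply in that norm. Following Meyers [14], we work in $L^p$ for $p$ up to order $1/q$. Each Newton step squares the error and halves $p$.

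Let $q\le1/(4C_P)$ and $H=2/q$. Let $\nu\ge0$ be the largest integer with $2^{\nu+1}C_Pq\le1/2$. Then $2^{-\nu}\le8C_Pq$ and $\nu\le\log_2(1/q)$. Set

$$k_0=\lceil\log_2(2H^2)+2^{-\nu}\log_2(1/\delta)\rceil,\qquad J=\lceil\log_2(16H^2/\delta)\rceil. \tag{2.8}$$

THEOREM 2.2. *Let $a\in\mathcal S(q)$, $q\le1/(4C_P)$, and $\delta\le1/2$. Starting from $0$, apply $\Phi$ $k_0$ times and then $\Psi_J$ $\nu$ times. The result is within $\delta/8$ of $\xi^*$ in $L^2$.*

*Proof.* For $2\le p\le2^{\nu+1}$ we have $q\|P\|_{p\to p}\le1/2$. Hence $\Phi$ is a $1/2$-contraction in $L^p$, and $\|\xi^*\|_p\le2+1/q\le H$. The exact Newton iterate satisfies

$$(I+PB)(\zeta-\xi^*)=P[b(\xi^*)-b(\xi)-B(\xi^*-\xi)].$$

The bracket is at most $|\xi-\xi^*|^2/2$ pointwise. If $\|\xi-\xi^*\|_p\le1$, then $\|f\|_p\le7$, and the terms omitted in (2.7) have total norm at most $2^{1-J}\|Pf\|_p\le4H2^{-J}$. In that case

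$$H\|\Psi_J(\xi)-\xi^*\|_p\le\big(H\|\xi-\xi^*\|_{2p}\big)^2+\delta/4. \tag{2.9}$$

Let $\epsilon_i$ be $H$ times the error after $i$ Newton steps, measured in $L^p$ with $p=2^{\nu+1-i}$. Put $\delta_i=\delta^{2^{i-\nu}}$. By (2.8), $\epsilon_0\le H^22^{-k_0}\le\delta_0/2$. If $\epsilon_i\le\delta_i/2$ and $i<\nu$, then (2.9) gives

$$\epsilon_{i+1}\le\delta_{i+1}/4+\delta/4\le\delta_{i+1}/2.$$

Thus $\epsilon_\nu\le\delta/2$, and the result follows because $H\ge4$. □

## 3. Monte Carlo Approximations.

### 3.1. Residuals.

Let $\pi$ be the probability distribution on $\mathbb T$ proportional to $\omega$. Draw $y_1,\dots,y_M$ independently from $\pi$ and define the random convolution

$$\tilde P_Mf(x)=\frac1M\sum_{i=1}^M\frac{P(y_i)}{\pi(y_i)}f(x-y_i).$$

It is unbiased. By Lemma 2.1 and (2.4), $|P(y)|/\pi(y)\le C_0n$ for a constant $C_0\ge1$. Hence

$$E\|\tilde P_Mf-Pf\|_2^2\le C_0^2n^2M^{-1}\|f\|_2^2. \tag{3.1}$$

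### 3.2. Products of Jacobians.

Sampling the $j$ factors of $G_j$ in succession, as in the von Neumann–Ulam method [10], would cost $n^{O(j)}$. That would erase the gain from Newton's method. We use repeated squaring with resampling at each stage, an idea familiar from [18]. It works here because the kernel of $G_j$ is, on average, of the same order as that of $P$.

For a possibly random matrix kernel $X$, define

$$[X]_p=\max_y\ \omega(y)^{-1}\big(E\langle|X(x,x-y)|^p\rangle\big)^{1/p},$$

where the spatial average is over $x$. In this subsection $B$ is any fixed matrix field with $|B(x)|\le1$, and $2\le p<\infty$.

LEMMA 3.1. *We have $[G_j]_p\le C(j,p)$, independently of $L$ and $B$.*

*Proof.* Fix $y$ and split $P$ as in Lemma 2.1 with $\rho=|y|/(2j)$. Then

$$G_j=P'(BP')^{j-1}+\sum_{i=0}^{j-1}(P'B)^iP''(BP)^{j-1-i}.$$

The kernel of the first term vanishes at displacement $y$. Each other term has the form $UP''V$, where $U$ and $V^*$ have norm at most $C(j,p)$ on $L^{2p}$. With $\chi_\theta(x)=e^{i\theta\cdot x}I$,

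$$(UP''V)(x,x-y)=\sum_\theta(U\chi_\theta)(x)\,c_\theta\,\big((V^*\chi_\theta)(x-y)\big)^*.$$

By Hölder's inequality, the $L^p$ norm of this function of $x$ is at most $C(j,p)\sum_\theta|c_\theta|\le C(j,p)\omega(y)$. □

LEMMA 3.2. *For a fixed field $f$ there is a random field $\widetilde{G_jf}$ with*

$$\big(E\|\widetilde{G_jf}-G_jf\|_p^p\big)^{1/p}\le C(j,p)\,n^{-1/2}\|f\|_{2p}\quad\text{for all }2\le p<\infty. \tag{3.2}$$

*Its value at one site uses $B$ and $f$ at no more than $n^3(2n^2)^{\lceil\log_2j\rceil}$ sites.*

*Proof.* We use the Marcinkiewicz–Zygmund inequality in the following form. The mean $\bar Y$ of $M$ independent copies of $Y$ satisfies

$$E|\bar Y-EY|^p\le C(p)M^{-p/2}E|Y|^p. \tag{3.3}$$

We first construct unbiased kernels $\tilde G_j$, starting from $\tilde G_1=P$. For $j\ge2$ let $j'=\lceil j/2\rceil$, $j''=j-j'$, and

$$\pi_y(z)=\omega(z)\omega(y-z)/(\omega*\omega)(y).$$

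Let $\tilde G_j(x,x-y)$ be the mean of $n^2$ independent copies of

$$Y(x)=\pi_y(z)^{-1}\,\tilde G_{j'}(x,x-z)\,B(x-z)\,\tilde G_{j''}(x-z,x-y),\qquad z\sim\pi_y.$$

The two recursive calls are independent given $z$, so $\tilde G_j$ is unbiased. Conditioning on $z$ and using Hölder's inequality and (2.4), we get

$$\big(E\langle|Y|^p\rangle\big)^{1/p}\le Cn\,\omega(y)[\tilde G_{j'}]_{2p}[\tilde G_{j''}]_{2p}.$$

By (3.3),

$$[\tilde G_j]_p\le[G_j]_p+C(p)[\tilde G_{j'}]_{2p}[\tilde G_{j''}]_{2p}.$$

Lemma 3.1 and induction on $j$, for all $p$ at once, give $[\tilde G_j]_p\le C(j,p)$.

If one entry of $\tilde G_j$ uses $t_j$ values of $B$, then $t_1=0$ and $t_j\le n^2(1+t_{j'}+t_{j''})$. Hence $t_j+1\le(2n^2)^{\lceil\log_2j\rceil}$.

Finally let $\widetilde{G_jf}(x)$ be the mean of $n^3$ independent copies of $\pi(y)^{-1}\tilde G_j(x,x-y)f(x-y)$, with $y\sim\pi$. One copy has $L^p$ norm, over space and probability, at most $C(j,p)n\|f\|_{2p}$. Now (3.3) gives (3.2). □

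## 4. Algorithms and Upper Bounds.

Each algorithm defines random fields on the whole grid, and we analyze those fields in norm. The fields are never formed. A value is computed recursively when it is requested, and it is stored so that a repeated request gets the same answer.

### 4.1. Tracking the Picard Iteration.

Put $M_0=4C_0^2n^2/(1-q)$ and $M_j=\lceil M_0(2/q)^j\rceil$ for $j\ge1$.

> **Picard-MC**$(k)$
>
> Set $\tilde\xi_0=0$, $b_{-1}=0$, and $b_0=b(\tilde\xi_0)$.
>
> **for** $i=1,\dots,k$ **do**
>
> $\quad$ Draw fresh, independent operators $\tilde P_{M_1},\dots,\tilde P_{M_i}$.
>
> $\quad$ Define $\tilde\xi_i=e_1-\sum_{l=0}^{i-1}\tilde P_{M_{i-l}}(b_l-b_{l-1})$ and $b_i=b(\tilde\xi_i)$.
>
> **end for**

THEOREM 4.1. *Let $a\in\mathcal L(q)$. For every $k\ge0$, Algorithm* **Picard-MC** *satisfies*

$$E\|\tilde\xi_k-\xi^*\|_2^2\le A^2q^k, \tag{4.1}$$

*and one value of $b_k$ takes at most $(32M_0/q)^k$ evaluations. For $\delta\le1/2$ it follows that $N_{\mathcal L}\le n^{C(q)\log(1/\delta)}$. If also $q\le1/2$ and $n\ge\max\{n_0,1/q\}$, then*

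$$N_{\mathcal L}\le n^{10K+29}. \tag{4.2}$$

*Proof.* Inequality (4.1) holds for $k=0$. Assume it for all indices below $k$. Then $E\|b_l-b_{l-1}\|_2^2\le4A^2q^l$ for $0\le l<k$. Given the earlier fields, the mean of $\tilde\xi_k$ is $\Phi(\tilde\xi_{k-1})$, and the sampling errors are independent. By (3.1),

$$E\|\tilde\xi_k-\xi^*\|_2^2\le A^2q^{k+1}+\sum_{l<k}\frac{4C_0^2n^2A^2q^l}{M_{k-l}}\le A^2q^{k+1}+(1-q)A^2q^k=A^2q^k.$$

The cost $t_k$ of a value of $b_k$ satisfies $t_{-1}=0$, $t_0=1$, and

$$t_k\le1+\sum_{l<k}M_{k-l}(t_l+t_{l-1}).$$

Put $\Lambda=32M_0/q$. If $t_l\le\Lambda^l$ for $l<k$, then

$$t_k\le1+4M_0\Lambda^k\sum_{j\ge1}(16M_0)^{-j}\le\Lambda^k.$$

The choice $k=\lceil2\log(2A/\delta)/\log(1/q)\rceil$ gives (2.2). Thus $N_{\mathcal L}\le S\Lambda^k$, which proves the bound for general $q$. Under the additional hypotheses we have $k\le2K+7$, $\Lambda\le n^4$, and $S\le257q^{-2K}\le n^{2K+1}$. These give (4.2). □

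### 4.2. Tracking the Newton Iteration.

The second algorithm follows Theorem 2.2 and computes every product by Lemma 3.2 with fresh randomness.

> **Picard-Newton-MC**$(k_0,\nu,J)$
>
> Set $\tilde\xi_0=0$.
>
> **for** $0\le i<k_0$: put $f=b(\tilde\xi_i)$ and define $\tilde\xi_{i+1}=e_1-\widetilde{G_1f}$.
>
> **for** $k_0\le i<k_0+\nu$: take $B$ and $f$ from (2.6) at $\tilde\xi_i$ and define $\tilde\xi_{i+1}=e_1+\sum_{j=1}^J(-1)^j\widetilde{G_jf}$.

THEOREM 4.2. *Let $a\in\mathcal S(q)$ and fix $k_0$, $\nu$, and $J$. Let $\xi_i$ be the iterates of Algorithm* **Picard-Newton-MC** *with exact products. For $i\le k_0+\nu$ and $2\le p<\infty$,*

$$\big(E\|\tilde\xi_i-\xi_i\|_p^p\big)^{1/p}\le C(i,J,p)\,n^{-1/2}. \tag{4.3}$$

*Moreover, if $q\le1/2$, $\delta\le\min\{q,1/16\}$, and $n\ge n_0(q,\delta)$, then*

$$N_{\mathcal S}\le n^{Cq\log(1/\delta)+C\log(1/q)\log\log(1/\delta)}. \tag{4.4}$$

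*Proof.* Let $\Theta$ be $\Phi$ or $\Psi_J$. We claim that

$$\|\Theta(\xi)\|_p\le C(J,p)(1+\|\xi\|_p),$$

$$\|\Theta(\xi)-\Theta(\xi')\|_p\le C(J,p)(1+\|\xi\|_{2p})\|\xi-\xi'\|_{2p}.$$

The first bound follows from Lemma 2.1 and $|f|\le2(1+|\xi|)$. For the second, replace the factors $B$ one at a time, and then replace $f$. Use Hölder's inequality together with

$$|B-B'|\le|\xi-\xi'|,\qquad|f-f'|\le(3+|\xi|)|\xi-\xi'|.$$

By the first bound, $\|\xi_i\|_p\le C(i,J,p)$. Let $\Delta_i(p)$ be the left side of (4.3). Apply Lemma 3.2 conditionally on $\tilde\xi_i$, and the second bound with $\xi=\xi_i$ and $\xi'=\tilde\xi_i$. This gives

$$\Delta_{i+1}(p)\le C(i,J,p)\big(\Delta_i(2p)+n^{-1/2}\big).$$

Since $\Delta_0=0$, (4.3) follows by induction.

If $q>1/(4C_P)$, then (4.4) follows from (4.2). Otherwise choose the parameters of § 2.3. Theorem 2.2 and (4.3) give (2.2) for large $n$. A value of a new iterate needs the previous iterate, and one evaluation, at each of at most

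- $n^3$ sites in a Picard step;
- $Jn^3(2n^2)^{\lceil\log_2J\rceil}$ sites in a Newton step.

With (2.3), the total cost is at most

$$C(q,\delta)\,n^{3k_0+\nu(3+2\lceil\log_2J\rceil)}.$$

We have $k_0\le Cq\log(1/\delta)+C\log(1/q)$, $\nu\le\log_2(1/q)$, and $J\le C\log(1/\delta)$. Taking $n\ge C(q,\delta)$ proves (4.4). □

For comparison, suppose $b(x,\cdot)$ is affine and $q\le1/2$. Then the exact Newton iterate from any starting field is $\xi^*$, and its Neumann series converges geometrically in $L^2$. We may take $k_0=0$, $\nu=1$, and $J=O(\log(1/\delta))$. At fixed $\delta$ the exponent of $n$ is then at most $2\log_2\log(1/\delta)+O(1)$.

## 5. Lower Bounds.

In this section $q\le1/2$. We use laws of the form

$$a(x,\xi)=(f_x(\xi_1),\xi_2,\dots,\xi_d),\qquad f_x\in\mathcal F, \tag{5.1}$$

where subscripts on $\xi$ now denote components. Here $\mathcal F$ is the set of functions $f:\mathbb R\to\mathbb R$ with $f(0)=0$ whose difference quotients lie in $[1-q,1+q]$. These laws are gradients of convex energies.

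THEOREM 5.1. *Let $q,\delta\le1/2$ and $n\ge\max\{n_0,\log^4(1/\delta)\}$. Then*

$$N_{\mathcal L}\ge n^{cK-1}\qquad\text{and}\qquad N_{\mathcal S}\ge n^{cqK-1}.$$

*Both bounds remain true if an evaluation at $x$ reveals the whole function $a(x,\cdot)$.*

We will hide one bit in a random medium. The basic step turns two media into two new ones that are harder to tell apart by a power of $n$. A nonlinear material ensures that the new fluxes still differ by at least $cq$ times the old difference. We then repeat the step.

### 5.1. Random Laminates.

We use laminates of high rank [15], described by *designs*. A design of depth $0$ is a function in $\mathcal F$, and it is its own law. A design $D$ of depth $h$ consists of a type, *parallel* or *series*, and a finitely supported probability distribution of designs $D'$ of depth $h-1$. Its law $f_D\in\mathcal F$ is defined by

$$f_D=Ef_{D'}\quad\text{(parallel)},\qquad f_D^{-1}=Ef_{D'}^{-1}\quad\text{(series)}. \tag{5.2}$$

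A single $f\in\mathcal F$ also serves as a homogeneous design of any depth.

Fix a power of two $R\ge4$. A *realization* of $D$ fills a cube of side $R^h$ with laws (5.1). For $h=0$ it assigns the function to one site. For $h\ge1$, cut the cube into $R$ slabs, normal to $e_1$ in the series case and to $e_2$ in the parallel case. Each slab draws a design $D'$ independently. Each of its $R^{d-1}$ subcubes of side $R^{h-1}$ then receives an independent realization of that design.

The next lemma uses primal and dual cell energies, as in stochastic homogenization [4, 5]. We need the dependence on the depth to be explicit.

LEMMA 5.2. *Let $D$ have depth $h$, where $1\le h\le R^{1/2}$ and $R^{h+1}\le L$. Tile $\mathbb T$ with independent realizations of $D$. Then*

$$E|Q-f_D(1)|\le Ch^{1/2}R^{-1/4}.$$

*Proof.* For $f\in\mathcal F$ put $w(t)=\int_0^tf$ and $w^*(t)=\int_0^tf^{-1}$. These are convex conjugates, and both lie between $t^2/4$ and $t^2$. At a site $x$ put

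$$W_x(\xi)=w_x(\xi_1)+\tfrac12\sum_{i\ge2}\xi_i^2.$$

Its conjugate $W_x^*$ has the same form with $w_x^*$ in place of $w_x$.

For a realization on a cube, let $U(t)$ be the least average of $W_x(te_1+\nabla v)$, over $v$ such that $v$ and $\nabla v$ are supported in the cube. Let $U^*(\sigma)$ be the least average of $W_x^*(\sigma e_1+\psi)$, over $\psi$ supported in the cube with $\nabla^*\psi=0$ on $\mathbb Z^d$. Such fields $\psi$ have mean zero. We claim that for all $t$ and $\sigma$,

$$EU(t)\le(1+CR^{-1/2})^hw_D(t),\qquad EU^*(\sigma)\le(1+CR^{-1/2})^hw_D^*(\sigma). \tag{5.3}$$

This is clear for depth $0$. For the induction step let $\sigma=f_D(t)$, and let $f_i$ be the law of the design drawn by slab $i$. Put

$$(t_i,\sigma_i)=(t,f_i(t))\ \text{ (parallel)},\qquad(t_i,\sigma_i)=(f_i^{-1}(\sigma),\sigma)\ \text{ (series)}.$$

By (5.2) and the equality $w_i(t_i)+w_i^*(\sigma_i)=t_i\sigma_i$,

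$$Et_i=t,\quad E\sigma_i=\sigma,\quad Ew_i(t_i)=w_D(t),\quad Ew_i^*(\sigma_i)=w_D^*(\sigma). \tag{5.4}$$

Let $\ell=R^h$. Choose a cutoff $0\le\chi\le1$ that vanishes outside the cube and on its outer layer of sites. We may require that it equal one at distance $2\ell R^{-1/2}$ or more from the boundary, and that $|\nabla\chi|\le CR^{1/2}/\ell$.

In the series case take $\psi=0$ and $v=\chi V$. Here $V(x_1)$ starts at zero on one face and has $\nabla_1V=t_i-t$ in slab $i$. In the parallel case take $v=0$ and

$$\psi=(\nabla_2^*(\chi V),-\nabla_1^*(\chi V),0,\dots,0).$$

Here $V(x_2)$ starts at zero and has $\nabla_2^*V=\sigma_i-\sigma$ in slab $i$. In both cases the slabs contribute independent centered increments, so $EV^2\le Ct^2\ell^2/R$. It follows that $E|\nabla v|^2+E|\psi|^2\le Ct^2$ at every site.

Call a subcube good if $\chi=1$ on it and on the adjacent sites. All but a fraction $CR^{-1/2}$ of the subcubes are good, so the others contribute at most $CR^{-1/2}t^2$ to either expected energy. On a good subcube of slab $i$ the two test fields equal $t_ie_1$ and $\sigma_ie_1$. There we add the optimal test fields of that subcube. The induction hypothesis and (5.4) now give (5.3).

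On the torus let $\mathcal E(t)=\min_u\langle W_x(te_1+\nabla u)\rangle$. Let bars denote averages over the tiles. Patching the test fields together, and using Fenchel's inequality for the lower bound, we obtain

$$t\sigma-\overline{U^*(\sigma)}\le\mathcal E(t)\le\overline{U(t)}.$$

Take $0\le t\le2$ and $\sigma=f_D(t)$, so that $t\sigma-w_D^*(\sigma)=w_D(t)$. The cell energies are bounded by $C$, since zero test fields are admissible, and there are at least $R$ independent tiles. The two averages thus have standard deviation at most $CR^{-1/2}$. With (5.3),

$$E|\mathcal E(t)-w_D(t)|\le C\epsilon^2,\qquad\epsilon=h^{1/2}R^{-1/4}\le1.$$

By (1.1) and convexity, $Q$ is a subgradient of $\mathcal E$ at $1$. It therefore lies between the difference quotients of $\mathcal E$ on $[1-\epsilon,1]$ and $[1,1+\epsilon]$. Each of these has expected distance at most $C\epsilon$ from $f_D(1)$. □

### 5.2. Preserving a Difference in Flux.

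Fix a working gradient $\tau\ge1$ and a width $\gamma\in\{0,1\}$. The only nonlinear material we use is

$$f_\circ(t)=t+q\int_{-\infty}^{t-\tau}\kappa(s)\,ds,$$

where $0\le\kappa\le1$, $\kappa=0$ on $(-\infty,0]$, and $\kappa=1$ on $(\gamma,\infty)$. For $\gamma=1$ we choose a fixed $\kappa\in C^\infty$ with $|\kappa'|\le2$. The corresponding law (5.1) then satisfies Assumption 2.2.

Let $m$ be even, and let $D_0$ and $D_1$ be designs of equal depth. A *population* is a map $z:\{1,\dots,m\}\to\{0,1\}$. For $\beta\in\{0,1\}$ define designs $Z_\beta^g(z)$ as follows.

- $Z_\beta^0(z)$ is parallel. With probability $3/4$ a slab uses $f_\circ$. Otherwise it draws a uniform index $l$ and uses $D_{z(l)}$.
- For $g\ge1$, $Z_\beta^g(z)$ is parallel if $\beta=0$ and series if $\beta=1$. Each slab draws a uniformly random map $\phi$ of $\{1,\dots,m\}$ to itself and uses $Z_\beta^{g-1}(z\circ\phi)$.

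Fix a population $z^0$ with $m/2$ ones and put $D_\beta^+=Z_\beta^m(z^0)$. This adds $m+1$ to the depth. Along a chain of nested cubes the population follows the Wright–Fisher model, and the bit $\beta$ only selects the orientation of the slabs.

We call $|f_{D_1}(\tau)-f_{D_0}(\tau)|$ the *gap* of a pair of designs at $\tau$.

LEMMA 5.3. *If the gap of $(D_0,D_1)$ at $\tau$ is $\eta\ge2^9\gamma$, then the gap of $(D_0^+,D_1^+)$ at $\tau$ is at least $\lambda\eta$, where $\lambda=2^{-10}q$.*

*Proof.* Let $X$ be the fraction of ones after $m$ resamplings of $z^0$. Its distribution is symmetric about $1/2$. Each resampling multiplies $EX(1-X)$ by $1-1/m$. Hence $E(X-\frac12)^2\ge(1-e^{-1})/4\ge1/8$, and so $E|X-\frac12|\ge1/4$. Put

$$g_X=\tfrac34f_\circ+\tfrac14\big((1-X)f_{D_0}+Xf_{D_1}\big).$$

By (5.2),

$$f_{D_0^+}=g_{1/2},\qquad f_{D_1^+}^{-1}=Eg_X^{-1}.$$

Let $\sigma=g_{1/2}(\tau)$, $t_X=g_X^{-1}(\sigma)$, and $Y=\sigma-g_X(\tau)$. The variable $Y$ is symmetric and $|Y|=\eta|X-\frac12|/4$. Thus $EY_+=EY_-\ge\eta/32$.

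To the left of $\tau$ the slope of $g_X$ is at most $1+q/4$. For $t\ge\tau$ we have $g_X(t)-g_X(\tau)\ge(1+q/2)(t-\tau)-q\gamma$. Therefore

$$t_X-\tau\le\frac{Y_+}{1+q/2}-\frac{Y_-}{1+q/4}+q\gamma.$$

Since $(1+q/4)^{-1}-(1+q/2)^{-1}\ge q/6$,

$$\tau-Et_X\ge q\eta/192-q\gamma\ge q\eta/384.$$

Finally, $f_{D_1^+}(Et_X)=\sigma=f_{D_0^+}(\tau)$, and $f_{D_1^+}$ has slope at least $1/2$. The new gap is at least $q\eta/768$. □

Start with the designs $D_0^{(0)}(t)=t$ and $D_1^{(0)}(t)=(1+q)t$ of depth $0$. Apply the construction $s$ times to obtain $D_0^{(s)}$ and $D_1^{(s)}$. Their gap at $\tau$ is at least

$$q\tau\lambda^s,\qquad\text{provided that }q\tau\lambda^s\ge2^9\gamma. \tag{5.5}$$

For a smooth material, (5.5) requires a large working gradient. We produce one from the unit mean gradient with a staircase laminate, a standard device for concentrating gradients [8].

LEMMA 5.4. *Let a pair of designs have gap $\eta$ at $\tau>1$. There is $r\le1+3q^{-1}\log\tau$ such that $2r$ further laminations with linear materials, the same for both designs, produce a pair with gap at least $12^{-r}\eta$ at $1$.*

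*Proof.* Mix each design in parallel with $(1-q)t$, in equal proportions, and call the resulting laws $g_0$ and $g_1$. Their gap at $\tau$ is $\eta/2$, and $\sigma=g_0(\tau)\le\tau$. Next mix in series with a proportion $\alpha\le1/2$ of $(1+q)t$. The new law with index $0$ takes the value $\sigma$ at

$$\tau'=(1-\alpha)\tau+\alpha\sigma/(1+q).$$

For $\alpha=1/2$ we have $\tau'\le(1-q/3)\tau$. If this value of $\tau'$ is below $1$, decrease $\alpha$ until $\tau'=1$.

The two new inverse laws differ at $\sigma$ by at least $(1-\alpha)\eta/(2+2q)\ge\eta/6$. So the gap at $\tau'$ is at least $\eta/12$. Repeat until the working gradient is $1$. □

### 5.3. Hiding the Bit.

Tile $\mathbb T$ with independent realizations of $D_\beta^{(s)}$, or of the design obtained from it by Lemma 5.4.

LEMMA 5.5. *Suppose an algorithm inspects at most $N$ sites in expectation, for each value of $\beta$. Then its output distributions for $\beta=0$ and $\beta=1$ are within total variation distance $(2/\sqrt m)^sN$.*

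*Proof.* Call a cube that receives a realization of $D_0^{(i)}$ or $D_1^{(i)}$ a *cell of level $i$*, and call the subscript its bit. Cells of level $0$ are sites. All cells of level $s$ have bit $\beta$.

The positions of the cells and of the remaining materials are determined by the coins with probability $3/4$ and by the choices in Lemma 5.4. These choices belong to slabs whose orientation depends on no bit. We generate them in advance and reveal them. An inspection then requests at most one bit of level $0$. We generate the remaining randomness only when it is needed, tracing ancestry as in the coalescent [13].

Consider a cell $\Gamma_0$ of level $i$ and a request for the bit of a level $i-1$ cell inside it. That cell lies in nested cubes $\Gamma_0\supset\Gamma_1\supset\dots\supset\Gamma_m$ produced by the $m$ resampling stages. Let $l_m$ be the index drawn by its slab in $\Gamma_m$. Put $l_{g-1}=\phi_g(l_g)$, where $\phi_g$ is the map of the slab of $\Gamma_{g-1}$ containing $\Gamma_g$. The requested bit is $z^0(l_0)$.

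We call the pairs $(\Gamma_g,l_g)$, $1\le g\le m$, the *lineage* of the request. Two lineages *collide* if, for some $g$, they have the same $\Gamma_{g-1}$, different $\Gamma_g$, and the same $l_g$. In the absence of collisions, two lineages use the same entry of the same map exactly when they share a pair $(\Gamma_g,l_g)$. This is true for either orientation of the slabs.

We can therefore trace lineages without knowing the bit of $\Gamma_0$, reusing shared entries and drawing all others uniformly. We request that bit at the first collision, or when the number of requests in $\Gamma_0$ first exceeds $\sqrt m$. From then on we sample the unexposed entries using the known orientation. This procedure gives exactly the right joint distribution of answers.

Consider the $t$th request in $\Gamma_0$, condition on the entire past, and suppose the bit has not been requested. For each earlier lineage there is at most one $g$ at which a collision with it is possible, namely where the two chains of cubes separate. If the new index $l_g$ is freshly drawn, it matches with probability $1/m$. If it is not fresh, the new lineage has already merged with an old one. A collision would then be one between two old lineages, and there are none. So the request causes a collision with conditional probability at most $(t-1)/m$.

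Let $T_i$ be the total number of requests for bits of level $i$. A collision can trigger a request only while $t\le\sqrt m$, so collisions contribute at most $ET_{i-1}/\sqrt m$ to $ET_i$. The limit on the number of requests is exceeded in at most $T_{i-1}/\sqrt m$ cells. Hence

$$ET_i\le(2/\sqrt m)\,ET_{i-1},\qquad ET_s\le(2/\sqrt m)^sN.$$

Run the two simulations with the same randomness. They agree unless $\beta$ is requested, and that event has probability at most $ET_s$. □

### 5.4. Completion of the Proof.

*Proof of Theorem 5.1.* The constant laws $b\equiv\pm e_1$ belong to both classes and have $Q=2$ and $Q=0$. An algorithm can therefore stop without an evaluation with probability at most $\delta^2$. So $N_{\mathcal L},N_{\mathcal S}\ge1/2$.

For $\mathcal L(q)$ take $\gamma=0$, $\tau=1$, and $s=\lfloor(K-5)/11\rfloor$. Since $\lambda\ge q^{11}$, when $s\ge1$ the gap at $1$ is at least $q^{11s+1}\ge q^{K-4}\ge16\delta$.

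For $\mathcal S(q)$ take $\gamma=1$ and $\tau=2^9/(q\lambda^s)$, and apply (5.5) and Lemma 5.4. The number of steps in that lemma satisfies

$$r\le C_1(s+1)q^{-1}\log(1/q)$$

for an absolute constant $C_1$. Choose $s=\lfloor qK/(C_1\log12)\rfloor-1$. When $s\ge1$ we have $12^{-r}\ge\delta$, so the gap at $1$ is again at least $16\delta$.

Suppose $s\ge1$. In both cases $s,r\le C\log(1/\delta)\le Cn^{1/4}$, with $r=0$ in the first. Take $m=2\lceil n^{9/20}\rceil$. The depth is

$$h=s(m+1)+2r\le Cn^{7/10}.$$

Let $R$ be the smallest power of two above $C_2h^2\delta^{-4}$, with $C_2\ge4$ so large that the error in Lemma 5.2 is at most $\delta$. Then $\log_2R\le Cn^{1/4}$, and

$$(h+1)\log_2R\le Cn^{19/20}\le n$$

for $n\ge n_0$. Thus the construction fits in $\mathbb T$.

Let $f_0$ and $f_1$ be the laws of the two final designs. For each $\beta$, an algorithm with root mean square error at most $\delta$ has expected distance at most $2\delta$ from $f_\beta(1)$. By Markov's inequality, choosing the nearer of $f_0(1)$ and $f_1(1)$ identifies $\beta$ with probability at least $3/4$. The two output distributions are therefore at total variation distance at least $1/2$. By Lemma 5.5 the cost of the algorithm is at least

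$$\tfrac12(\sqrt m/2)^s\ge\tfrac12n^{s/5}.$$

The bound $\frac12n^{s/5}$ also holds when $s\le0$, by the first paragraph. In the two cases we have $s\ge cK-2$ and $s\ge cqK-2$, respectively. The theorem follows. □

COROLLARY 5.6. *Fix $q\in(0,1)$. There are positive constants $c(q)$, $C(q)$, and $\delta(q)$ such that, for $\delta\le\delta(q)$ and $n=\log_2L\ge\log^4(1/\delta)$,*

$$\delta^{-c(q)\log n}\le N_{\mathcal S}\le N_{\mathcal L}\le\delta^{-C(q)\log n}.$$

*In particular, neither cost is bounded by a polynomial in $1/\delta$ and $\log L$.*

*Proof.* The upper bound is in Theorem 4.1. For the lower bound apply Theorem 5.1 with contrast $\min\{q,1/2\}$ and take $\delta(q)$ small. □

## 6. Conclusions.

The mean flux of a strongly monotone, Lipschitz diffusion equation on a periodic grid can be computed to fixed accuracy from polylogarithmically many evaluations, with no spatial regularity. In the range of Corollary 5.6, the best worst-case error from $N$ evaluations is $N^{-\Theta(1/\log\log L)}$. The usual Monte Carlo rate is thus lost on very large grids, although the preconditioned equation stays well conditioned.

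For Lipschitz laws, Picard iteration has the optimal exponent up to a constant factor. For smooth laws of small contrast, at small fixed tolerance and on large grids, Newton's method does better. The lower bound, which exploits concentration of the gradient, limits this gain to the coefficient of $\log(1/\delta)$.

We have not determined the constant factor in (1.2), and the leading terms in (1.3) differ by a factor of order $\log(1/q)$. The constants in Theorem 4.2 are large, and we make no claim that either algorithm is efficient on grids of practical size.
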